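# The Beta Process and the Indian Buffet Process via Avoidance Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Thibaux and Jordan [14] that identifies the de Finetti mixing distribution of the Indian buffet process as the beta process. We compare two ways of generating the next customer, and check that they give the same probability that every customer avoids a prescribed set of dishes. The proof computes no posterior, does not mark or condition a Poisson process, and uses no induction on the customers. It covers any positive measurable concentration function and any $\sigma$-finite base measure with atoms of mass at most one, on any space whose points are separated by countably many measurable sets. Conjugacy, on which the original proof rests, follows as a corollary.

## 1 Introduction

Many nonparametric Bayesian models can be described in two ways: by a rule that generates each observation from the previous ones, or by a random measure given which the observations are independent. For clustering, the standard pair is the Chinese restaurant process and the Dirichlet process [2].

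For objects described by sets of features, the standard rule is the *Indian buffet process* of Griffiths and Ghahramani [5]. Objects are called customers and features are called dishes. In the version with two parameters $c,\gamma>0$, customer $n+1$ independently takes each dish that $m\ge1$ earlier customers have taken with probability $m/(c+n)$, and adds a $\mathrm{Poi}(c\gamma/(c+n))$ number of new dishes. Thibaux and Jordan [14] found the matching random measure. If $X_i$ is the set of dishes of customer $i$, then

$$P(X_1\in D_1,\dots,X_n\in D_n)=E\prod_{i=1}^n P(X_i\in D_i\mid B),$$

where $B$ is a *beta process* and, given $B$, each $X_i$ is a *Bernoulli process*.

Their derivation quotes Hjort's conjugacy theorem [6], which carries most of the work. That theorem gives the distribution of infinitely many random weights conditionally on observations made at random locations. We show that the link with the buffet can be established without studying this conditional distribution.

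This paper makes two contributions:

1. In Sec. 4 we prove the theorem from the definitions of Secs. 2 and 3, in the general form of [14, Eq. (3)], where the concentration may vary and the base measure may have atoms. For the two-parameter buffet, the only integral to evaluate is $\int_0^1(1-p)^{b-1}dp=1/b$.
2. In Sec. 5 we reverse the order of [14] and deduce conjugacy from the theorem, under the same assumptions.

Both statements are known. What we offer is the argument, which is compared with earlier ones at the end of Sec. 4.

## 2 The beta process

Let $\Omega$ be a measurable space whose points are separated by a sequence of measurable sets $S_1,S_2,\dots$ Any separable metric space qualifies. A *hazard measure* is a $\sigma$-finite measure $H$ on $\Omega$ with $H\{\omega\}\le1$ for all $\omega$. We write $\tilde H$ for its continuous part, obtained by removing the point masses.

**Definition** [6, 14]. Let $c:\Omega\to(0,\infty)$ be measurable, let $B_0$ be a hazard measure, and put $q(\omega)=B_0\{\omega\}$. A *beta process* $B\sim\mathrm{BP}(c,B_0)$ is a random measure $B=\sum p\,\delta_\omega$ whose atoms $(\omega,p)$ come from two independent sources. The first is a Poisson process on $\Omega\times(0,1)$ with intensity

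$$\nu(d\omega,dp)=c\,p^{-1}(1-p)^{c-1}\,dp\,\tilde B_0(d\omega).\tag{1}$$

The second places at each $\omega$ with $q>0$ an independent weight $p_\omega\sim\mathrm{Beta}(cq,c-cq)$, understood as $p_\omega=1$ when $q=1$. Here and below we omit the argument $\omega$ of functions on $\Omega$.

**Products over atoms.** For measurable $f:\Omega\times[0,1]\to[0,1]$,

$$E\prod_{(\omega,p)}f(\omega,p)=\exp\Big(-\int(1-f)\,d\nu\Big)\prod_{\omega:\,q>0}Ef(\omega,p_\omega).\tag{2}$$

The first factor is the Laplace functional of a Poisson process, $E\,e^{-\sum u}=\exp(-\int(1-e^{-u})\,d\nu)$, evaluated at $u=-\log f$ [9, Theorem 3.9]. The second factor comes from the independence of the $p_\omega$.

## 3 The Bernoulli process

We identify a countable set $X\subset\Omega$ with its counting measure. A *random set* is one for which $X(S)$ is a random variable for every measurable $S$.

**Definition** [14]. For a hazard measure $H$, a *Bernoulli process* $X\sim\mathrm{BeP}(H)$ is the random set formed by taking a Poisson process with intensity $\tilde H$ and adding each atom $\omega$ of $H$ independently with probability $H\{\omega\}$. Thus $X$ avoids a measurable set $A$ with probability

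$$P(X(A)=0)=e^{-\tilde H(A)}\prod_{\omega\in A}\big(1-H\{\omega\}\big).\tag{3}$$

Such probabilities determine the law of a random set. This principle is due to Rényi [12] and Mönch [10], and we include its proof.

**Lemma.** *The joint law of random sets $X_1,\dots,X_r$ is determined by the probabilities of the events $\{X_1(A_1)=\dots=X_r(A_r)=0\}$, for measurable $A_1,\dots,A_r$.*

*Proof.* These events are closed under intersection, so by Dynkin's $\pi$–$\lambda$ theorem it suffices that they generate every count $X_i(S)$. Let $\mathcal P_j$ be the finite partition generated by $S_1,\dots,S_j$. Any finitely many distinct points lie in different cells of $\mathcal P_j$ once $j$ is large. Hence $X_i(S)=\lim_j\#\{C\in\mathcal P_j:X_i(S\cap C)\ne0\}$. ∎

## 4 Connection to the Indian buffet process

**Theorem.** *With $\Omega$, $c$ and $B_0$ as in Sec. 2, let $B\sim\mathrm{BP}(c,B_0)$ and, given $B$, let $X_1,X_2,\dots$ be independent $\mathrm{BeP}(B)$. Then for every $n\ge0$,*

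$$X_{n+1}\mid X_{1\dots n}\sim\mathrm{BeP}(B_n),\qquad\text{where}\quad B_n=\frac{c}{c+n}B_0+\frac1{c+n}\sum_{i=1}^nX_i.\tag{4}$$

The Appendix records the routine checks that these objects are well defined.

*Proof.* Given $B$ and $X_{1\dots n}$, draw $Y\sim\mathrm{BeP}(B_n)$. We must show that $(X_{1\dots n},X_{n+1})$ and $(X_{1\dots n},Y)$ have the same law. Fix measurable sets $A_1,\dots,A_n,A$, and let $V$ be the event that $X_i(A_i)=0$ for all $i\le n$. By the Lemma it is enough to prove

$$P(V,\ X_{n+1}(A)=0)=P(V,\ Y(A)=0).\tag{5}$$

Given $B$, the choices made at different atoms are independent. At an atom $(\omega,p)$, the event $V$ requires $k=\#\{i\le n:\omega\in A_i\}$ specified customers to refuse the dish, which has probability $(1-p)^k$. The other $n-k$ customers are unconstrained. So, given these refusals, the number $m$ who take the dish has mean $(n-k)p$.

Now $X_{n+1}$ takes this dish with probability $p$, whereas $Y$ takes it with probability $B_n\{\omega\}=(cq+m)/(c+n)$. Every atom of $B_n$ is an atom of $B$. The rest of $Y$ is therefore a Poisson process with the nonrandom intensity $\frac c{c+n}\tilde B_0$, whose mass on $A$ we call $\lambda$. Multiplying over the atoms of $B$ gives

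$$\begin{aligned}
P(V,\ X_{n+1}(A)=0\mid B)&=\prod f(\omega,p), & f&=(1-p)^k\big(1-\mathbf 1_A\,p\big),\\
P(V,\ Y(A)=0\mid B)&=e^{-\lambda}\prod g(\omega,p), & g&=(1-p)^k\Big(1-\mathbf 1_A\,\frac{cq+(n-k)p}{c+n}\Big).
\end{aligned}$$

We average both lines using Eq. (2), noting that

$$g-f=\mathbf 1_A\,(1-p)^k\,\frac{(c+k)p-cq}{c+n}.\tag{6}$$

**The continuous part.** Here $q=0$, so $g\ge f$ and the factor $p$ in Eq. (6) cancels the $p^{-1}$ in Eq. (1):

$$\int(g-f)\,d\nu=\int_A\frac c{c+n}\left[\int_0^1(c+k)(1-p)^{c+k-1}dp\right]\tilde B_0(d\omega)=\lambda.$$

Hence $\int(1-f)\,d\nu=\lambda+\int(1-g)\,d\nu$, an identity in $[0,\infty]$.

**The discrete part.** If $0<q<1$, multiplying the density of $p_\omega$ by $(1-p)^k$ gives a multiple of the $\mathrm{Beta}(cq,c+k-cq)$ density. That distribution has mean $cq/(c+k)$, so Eq. (6) has expectation zero. If $q=1$, then $p_\omega=1$ and Eq. (6) vanishes. In both cases $Ef(\omega,p_\omega)=Eg(\omega,p_\omega)$.

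Eq. (2) now gives $E\prod f=e^{-\lambda}E\prod g$, which is Eq. (5). ∎

**The buffet.** Let $c$ be constant and let $B_0$ be continuous with total mass $\gamma\in(0,\infty)$. Then $B_n$ has an atom of mass $m/(c+n)$ at each dish taken $m$ times, and a continuous part of mass $c\gamma/(c+n)$. So Eq. (4) is the rule of Sec. 1, with new dishes labeled independently from $B_0/\gamma$. The case $c=1$ is the process of [5].

A sequential rule determines the law of the whole sequence. The Indian buffet process therefore has the law of independent $\mathrm{BeP}(B)$ draws with $B\sim\mathrm{BP}(c,B_0)$, and in particular it is exchangeable.

**Uniqueness.** In any representation of a sequence as conditionally i.i.d., the conditional probability of an event is almost surely its limiting frequency. So the law of the sequence determines the mixing distribution. The measure $B$ is recovered in the same way: since $E(X_i(S)\mid B)=B(S)$, the strong law for nonnegative variables gives, for each measurable $S$,

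$$B(S)=\lim_{N\to\infty}\frac1N\sum_{i=1}^NX_i(S)\quad\text{almost surely.}\tag{7}$$

**Other proofs.** Most derivations of Eq. (4) pass through the posterior of $B$. Thibaux and Jordan take it from Hjort [6]; see also Kim [8]. James [7] obtains it by a change of measure and a disintegration, and Beraha, Camerlenghi and Ghilotti [1] by Palm calculus. The most elementary version we know is that of Broderick, Wilson and Jordan [4], for Lévy measures of product form with finitely many fixed atoms. They mark and thin the Poisson process, find the posterior of the fixed, newly observed and unobserved atoms, iterate over the customers, and integrate out the weights. These methods also apply to many other priors, which we do not treat.

One can instead start from the buffet. Broderick, Jordan and Pitman [3] attach an urn to each dish and identify the limiting frequencies. Roy [13] develops a continuum of urns that covers varying concentration and mixed $\sigma$-finite base measures. A third route sorts the dishes by their $2^n-1$ nonzero histories, whose counts are independent Poisson variables (compare [13, Theorem 1.6]). It needs the marking theorem and a beta integral for each history, followed by a conditioning or counting argument to recover the sequential rule.

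The proof above omits all of these steps. Its two general inputs are Eq. (2) and a uniqueness lemma, which is what the usual proof of the marking theorem already requires [9, Chapter 5]. The saving comes from the choice of test events. They involve only refusals, so they contribute only a power of $1-p$. The buffet rule is affine in $m$, so only the mean of $m$ enters.

The closest calculation we know is that of Paisley and Jordan [11, Theorem 4]. To bound a truncation error, they evaluate the probability that several customers all avoid the discarded atoms. Here each customer avoids a different set, which is enough to determine the joint law.

## 5 Conjugacy

We now recover [14, Eq. (2)] from the sequential rule, in the spirit of Blackwell and MacQueen's treatment of the Dirichlet process [2].

**Corollary.** *Under the assumptions of the Theorem, $B\mid X_{1\dots n}\sim\mathrm{BP}(c+n,B_n)$.*

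*Proof.* For $j\ge0$,

$$B_{n+j}=\frac{c+n}{c+n+j}B_n+\frac1{c+n+j}\sum_{i=1}^jX_{n+i}.$$

So, given $X_{1\dots n}$, the sequence $X_{n+1},X_{n+2},\dots$ follows the rule (4) with $(c+n,B_n)$ in place of $(c,B_0)$. By the Theorem applied to these parameters, it has the law of Bernoulli process draws from a $\mathrm{BP}(c+n,B_n)$ measure. By Eq. (7), its limiting averages over any finite list of sets are distributed as the masses that such a measure gives to those sets. These limits are also the masses under $B$, since dropping $n$ terms does not change them. ∎

## 6 Conclusions

The relation between the beta process and the Indian buffet process can be verified on the events that customers avoid given sets of dishes. On these events, the two ways of generating the next customer differ at each atom by the single term in Eq. (6). That term averages to zero at a fixed atom, and its integral against the Lévy measure is exactly the rate of new dishes. Exchangeability and conjugacy both follow from this calculation.

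## 7 Appendix

### 7.1 The processes are well defined

**Finiteness.** Since $\int_0^1c(1-p)^{c-1}dp=1$ and $Ep_\omega=q$,

$$EB(S)=\int_{S\times(0,1)}p\,d\nu+\sum_{\omega\in S}q(\omega)=B_0(S).$$

Partition $\Omega$ into countably many measurable sets $T$ with $B_0(T)<\infty$. The display shows that $\nu$ is $\sigma$-finite, and that $B$ and each $X_i$ are almost surely finite on every $T$.

**Distinct locations.** The diagonal $\bigcap_j\bigcup_{C\in\mathcal P_j}C\times C$ is measurable. By Fubini's theorem, two independent locations almost surely differ if the law of one of them has no point masses. A Poisson process with $\sigma$-finite intensity is built from countably many independent points, so the locations in the definitions of Secs. 2 and 3 are almost surely distinct. In particular, $B$ and $B_n$ are almost surely hazard measures.

**Measurability.** Let $C_j(\omega)$ be the cell of $\mathcal P_j$ containing $\omega$. For $\omega\in T$ we have $X_i\{\omega\}=\lim_jX_i(T\cap C_j(\omega))$, which is jointly measurable in $(\omega,X_i)$. For $H=B_n$, the logarithm of the product in Eq. (3) is a sum over the atoms of $B_0$ plus an integral against $\sum_iX_i$. It is therefore measurable in $X_{1\dots n}$. Dynkin's theorem, as in the Lemma, extends this to the probability of every event, so $\mathrm{BeP}(B_n)$ is a probability kernel. The same argument applies to $\mathrm{BeP}(B)$.
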